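\documentclass[letterpaper, 11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Impossibility Result for\\ Strategy-Proof Voting with i.i.d.~Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an anonymous randomized voting rule, with $m \geq 3$ candidates, that is strategy-proof for every voter who believes the other votes to be i.i.d. McLennan showed that if the rule is Pareto efficient, then it is random dictatorship. Leung, Lui, and Pass showed that if it only satisfies $\eps$-super-weak unanimity, then it is still $O(\eps)$-close to random dictatorship. We give a short, self-contained proof of their theorem, in which one exact averaging identity replaces their chain of approximations. The proof gives the bound $(2+\frac{1}{m-2})\eps \leq 3\eps$. For every $m \geq 3$, this is the best constant that does not depend on the number of voters.
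\end{abstract}

\section{Introduction}

Few voting rules make honesty safe for the voters. With three or more possible winners, a deterministic \emph{strategy-proof} rule is a dictatorship \cite{Gib73,Sat75}. Randomization adds little: Gibbard \cite{Gib77} proved that a strategy-proof randomized rule is a lottery over rules that listen to one voter and rules that choose between two candidates.

McLennan \cite{McL11} asked for honesty only from voters who regard the other votes as i.i.d.~(independent and identically distributed). He proved that, with at least three candidates, the only anonymous and Pareto efficient rule meeting this requirement is \emph{random dictatorship}, which elects the favorite of a uniformly random voter. Leung, Lui, and Pass \cite{LLP15} (see also \cite{LLP14}) made this result robust. In place of Pareto efficiency they assume \emph{$\eps$-super-weak unanimity}: each candidate wins with probability at least $1-\eps$ on at least one profile where everybody ranks that candidate first. They conclude that the rule is $O(\eps)$-close to random dictatorship. The hard part is to keep the error independent of the number of voters. The constant that their proof gives grows linearly with the number of candidates, which they treat as fixed.

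In this paper, we give a much shorter proof of their theorem, and obtain an absolute constant.

\begin{theorem}[Informal]
With three or more candidates, anonymity, strategy-proofness w.r.t.~(with respect to) all i.i.d.~beliefs, and $\eps$-super-weak unanimity together force a voting rule to be $3\eps$-close to random dictatorship.
\end{theorem}

The idea is to subtract a correction of size at most $2\eps$ from a candidate's winning probability, so that what remains is \emph{exactly} a sum of one term per voter. The value of an anonymous sum of this kind at any profile is an average of its values at unanimous profiles. On unanimous profiles we already know the rule up to $\eps$, so the theorem follows.

\section{Preliminaries}

There are $n \geq 1$ voters, indexed by $[n] = \{1,\ldots,n\}$, and a set $\C$ of $m$ candidates. We write $\P$ for the set of \emph{preference orderings}, i.e., strict total orders on $\C$, and $top(P)$ for the first candidate in $P \in \P$. A \emph{profile} is a vector $\vec{P} = (P_1,\ldots,P_n) \in \P^n$.

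A (randomized) \emph{voting rule} $v$ assigns to each profile $\vec{P}$ a probability distribution $v(\vec{P})$ on $\C$. We write $v(x,\vec{P})$ for the probability of a candidate $x$, and $v(S,\vec{P})$ for that of a set $S \subseteq \C$. The rule is \emph{anonymous} if permuting the voters never changes $v(\vec{P})$. \emph{Random dictatorship} is the rule
\[
v_{dict}(x,\vec{P}) = \frac{1}{n}\sum_{i=1}^n \one[top(P_i) = x].
\]

We use two elementary facts about real polynomials. First, a polynomial that vanishes whenever all its variables are positive is the zero polynomial. Second, every real function on $\{0,1\}^k$ is represented by a unique \emph{multilinear} polynomial, i.e., one of degree at most one in each variable.

\subsection{Strategy-Proofness with respect to i.i.d.~Beliefs}

A \emph{belief} is a distribution $\phi$ on $\P$; a voter who holds it regards the other $n-1$ orderings as independent samples from $\phi$. A utility function $u: \C \to [0,1]$ is \emph{consistent with} $P$ if $u(x) > u(y)$ exactly when $P$ ranks $x$ above $y$.

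\begin{definition}[Weakly strategy-proof \cite{McL11}]
We call $v$ \emph{weakly strategy-proof}, or \emph{strategy-proof w.r.t.~all i.i.d.~beliefs}, if
\[
\E_{\vec{P}_{-i} \sim \phi^{n-1}}\big[u(v(\vec{P}_{-i},P_i))\big] \geq \E_{\vec{P}_{-i} \sim \phi^{n-1}}\big[u(v(\vec{P}_{-i},P_i'))\big]
\]
for all voters $i$, beliefs $\phi$, orderings $P_i, P_i'$, and utility functions $u$ consistent with $P_i$. Here the utility of a distribution means its expected utility.
\end{definition}

\section{Impossibility for i.i.d.~Beliefs: A Short Proof}

Two more definitions from \cite{LLP15} are needed to state the result.

\begin{definition}[$\eps$-super-weak unanimity]
The rule $v$ satisfies \emph{$\eps$-super-weak unanimity} if each candidate $x$ has $v(x,\vec{P}) \geq 1-\eps$ for at least one profile $\vec{P}$ in which all voters rank $x$ first.
\end{definition}

\begin{definition}[$\delta$-close]
Rules $v$ and $v'$ are \emph{$\delta$-close} if $|v(x,\vec{P}) - v'(x,\vec{P})| \leq \delta$ for all $x \in \C$ and $\vec{P} \in \P^n$.
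\end{definition}

\begin{theorem}
\label{thm:main}
Let $m \geq 3$ and $\eps \geq 0$. If $v$ is anonymous, weakly strategy-proof, and satisfies $\eps$-super-weak unanimity, then $v$ is $(2+\frac{1}{m-2})\eps$-close to $v_{dict}$. In particular, it is $3\eps$-close to $v_{dict}$.
\end{theorem}

This is the main theorem of \cite{LLP15} with an explicit constant, which \ref{app:sharp} shows to be optimal. The case $\eps = 0$ implies McLennan's result as stated above.

We first explain how the proof relates to earlier work. The proof in \cite{LLP15} imports two structural properties from \cite{McL11}. It then shows in turn that the rule approximately depends only on the top choices, that a candidate's probability approximately depends only on its number of first places, and that this dependence is approximately the same for all candidates and approximately additive. A doubling argument finishes the proof. We need none of these five steps, and we prove the structural facts that we use.

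Those facts are the two lemmas below, and the ideas in them are not new. Lemma~\ref{lem:local} is McLennan's extension \cite{McL11} of a lemma of Gibbard \cite{Gib77}. Lemma~\ref{lem:monomials} is a polynomial form of Gibbard's decomposition, with no claim about signs. Viewing a profile as a $0/1$ matrix, and separating rows from columns by commuting two swaps, is the approach of Farace's recent short proof of Gibbard's theorems \cite{Far26}. Multilinear expansions are familiar in social choice from Kalai's work \cite{Kal02}. What we add is the correction term \eqref{eq:H} and the resulting identity \eqref{eq:average}.

Other proofs of Gibbard's exact random dictatorship theorem appear in \cite{Dug96,Tan03,Sen11}, and Brandt, Lederer, and Romen \cite{BLR22} prove a robust version under approximate Pareto efficiency. These results, like those of \cite{Far26}, assume full strategy-proofness, which is strictly stronger than our hypothesis.\footnote{With three voters, elect $x$ if an odd number of them prefer $x$ to $y$, and elect $y$ otherwise. This rule is not strategy-proof. It is weakly strategy-proof: if each other voter prefers $x$ to $y$ with probability $q$, then ranking $x$ above $y$ rather than below it raises the chance of $x$ by $(1-2q)^2 \geq 0$.}

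\medskip

We now turn to the proof. Incentives enter only through the first lemma.

\begin{lemma}[\cite{Gib77,McL11}]
\label{lem:local}
Let $v$ be anonymous and weakly strategy-proof. For every candidate $x$, the probability $v(x,\vec{P})$ depends only on which candidates each voter ranks above $x$.
\end{lemma}

\begin{proof}
It suffices to change the ordering of one voter, say the last, from $Q$ to $Q'$, where $Q$ and $Q'$ rank the same set $U$ above $x$. Let $S$ be either $U$ or $U \cup \{x\}$, and for $\vec{R} \in \P^{n-1}$ put
\[
d(\vec{R}) = v(S,(\vec{R},Q)) - v(S,(\vec{R},Q')).
\]
Both orderings rank $S$ above $\C \setminus S$. So the indicator function of $S$ is a limit of utility functions consistent with $Q$, and also of utility functions consistent with $Q'$. Weak strategy-proofness, applied in both directions, gives
\[
\sum_{\vec{R} \in \P^{n-1}} d(\vec{R})\, \phi(R_1) \cdots \phi(R_{n-1}) = 0 \qquad \text{for every belief } \phi.
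\]
The left side is a homogeneous polynomial in the variables $\phi(P)$, $P \in \P$. By scaling, it vanishes whenever they are all positive, so its coefficients are zero. By anonymity, the coefficient of $\phi(R_1) \cdots \phi(R_{n-1})$ is $d(\vec{R})$ times the number of distinct rearrangements of $\vec{R}$. Hence $d = 0$. Thus the probabilities of $U$ and of $U \cup \{x\}$ are unchanged, and so is that of $x$.
\end{proof}

Fix such a rule $v$ and a candidate $x$. Encode a profile by a $0/1$ matrix $t$ with a row $t_i$ for each voter $i$ and a column for each candidate $y \neq x$, where $t_{iy} = 1$ if and only if voter $i$ ranks $x$ above $y$. Every $0/1$ matrix arises in this way. By Lemma~\ref{lem:local},
\[
v(x,\vec{P}) = F(t)
\]
for a unique multilinear polynomial $F$ in the entries of $t$. The next lemma restricts the monomials that can occur in $F$.

\begin{lemma}
\label{lem:monomials}
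Each monomial of $F$ has all its variables in one row or all its variables in one column.
\end{lemma}

\begin{proof}
Take two entries $t_{iy}$ and $t_{jz}$ with $i \neq j$ and $y \neq z$, and collect the monomials containing both as $t_{iy}t_{jz}A$, where $A$ is multilinear in the other entries. Give those other entries any $0/1$ values. Realize these values by a profile in which voter $i$ ranks $x$ next to $y$ and voter $j$ ranks $x$ next to $z$. Swapping these adjacent pairs gives four profiles $\vec{P}^{ab}$, with $t_{iy} = a$ and $t_{jz} = b$. For $w \in \C$, let
\[
D(w) = v(w,\vec{P}^{11}) - v(w,\vec{P}^{10}) - v(w,\vec{P}^{01}) + v(w,\vec{P}^{00}).
\]
If $w \neq x$, then at least one of the two swaps does not involve $w$, so $D(w) = 0$ by Lemma~\ref{lem:local}. Since probabilities sum to one, $D(x) = 0$ as well. But $D(x)$ is the value of $A$, so $A$ is the zero polynomial.

Hence any two variables of a monomial share a row or a column. If two of them lie in different rows, then they share a column. A variable outside that column cannot share a row with both, so the whole monomial lies in that column.
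\end{proof}

To prove the theorem, we cancel the monomials that involve more than one voter and then average.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:local}, a candidate has the same probability on all profiles where everybody ranks it first. Therefore
\begin{equation}
\label{eq:unanimity}
\text{a candidate ranked first by all voters wins with probability at least } 1-\eps.
\end{equation}
For $y \neq x$, moving $y$ to the top of every ordering sets column $y$ of $t$ to zero and leaves the other columns alone. Call the resulting matrix $t^y$. By \eqref{eq:unanimity} we have $0 \leq F(t^y) \leq \eps$, so
\begin{equation}
\label{eq:H}
H(t) := \frac{1}{m-2}\sum_{y \neq x} F(t^y) \qquad \text{satisfies} \qquad 0 \leq H(t) \leq \frac{m-1}{m-2}\,\eps .
\end{equation}

Let $G = F - H$. The polynomial $F(t^y)$ is $F$ with the monomials that meet column $y$ deleted. By Lemma~\ref{lem:monomials}, a monomial of $F$ that meets two or more rows meets exactly one column. It therefore survives in exactly $m-2$ of the $m-1$ polynomials $F(t^y)$, and cancels in $G$. Thus $G(t) = g_1(t_1) + \cdots + g_n(t_n)$ for some functions $g_k$. By anonymity, permuting the rows changes neither $F$ nor $H$. Averaging $G$ over the $n$ cyclic shifts of the rows gives
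\begin{equation}
\label{eq:average}
G(t) = \frac{1}{n}\sum_{i=1}^n \sum_{k=1}^n g_k(t_i) = \frac{1}{n}\sum_{i=1}^n G(t_i,\ldots,t_i).
\end{equation}

Now let $\vec{P}$ be any profile and $t$ its matrix, so that $(t_i,\ldots,t_i)$ is the matrix of $(P_i,\ldots,P_i)$. Substituting $G = F-H$ in \eqref{eq:average} and using \eqref{eq:H}, we get
\[
\Big| v(x,\vec{P}) - \frac{1}{n}\sum_{i=1}^n v\big(x,(P_i,\ldots,P_i)\big) \Big|
= \Big| H(t) - \frac{1}{n}\sum_{i=1}^n H(t_i,\ldots,t_i) \Big|
\leq \frac{m-1}{m-2}\,\eps .
\]
By \eqref{eq:unanimity}, each $v(x,(P_i,\ldots,P_i))$ is within $\eps$ of $\one[top(P_i) = x]$. Hence
\[
|v(x,\vec{P}) - v_{dict}(x,\vec{P})| \leq \frac{m-1}{m-2}\,\eps + \eps = \Big(2+\frac{1}{m-2}\Big)\eps . \qedhere
\]
\end{proof}

\begin{thebibliography}{McL11}

\bibitem[BLR22]{BLR22}
Felix Brandt, Patrick Lederer, and Ren\'e Romen, \emph{Relaxed notions of Condorcet-consistency and efficiency for strategyproof social decision schemes}, arXiv:2201.10418, 2022.

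\bibitem[Dug96]{Dug96}
John Duggan, \emph{A geometric proof of Gibbard's random dictatorship theorem}, Economic Theory \textbf{7} (1996), 365--369.

\bibitem[Far26]{Far26}
Giorgio Farace, \emph{Rows and columns: Gibbard's theorems on restricted domains}, arXiv:2612.31716, 2026.

\bibitem[Gib73]{Gib73}
Allan Gibbard, \emph{Manipulation of voting schemes: A general result}, Econometrica \textbf{41} (1973), 587--601.

\bibitem[Gib77]{Gib77}
Allan Gibbard, \emph{Manipulation of schemes that mix voting with chance}, Econometrica \textbf{45} (1977), 665--681.

\bibitem[Kal02]{Kal02}
Gil Kalai, \emph{A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem}, Advances in Applied Mathematics \textbf{29} (2002), 412--426.

\bibitem[LLP14]{LLP14}
Samantha Leung, Edward Lui, and Rafael Pass, \emph{Voting with coarse beliefs}, arXiv:1405.5827, 2014.

\bibitem[LLP15]{LLP15}
Samantha Leung, Edward Lui, and Rafael Pass, \emph{Stronger impossibility results for strategy-proof voting with i.i.d.~beliefs}, arXiv:1504.02514, 2015.

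\bibitem[McL11]{McL11}
Andrew McLennan, \emph{Manipulation in elections with uncertain preferences}, Journal of Mathematical Economics \textbf{47} (2011), 370--375.

\bibitem[Sat75]{Sat75}
Mark A. Satterthwaite, \emph{Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions}, Journal of Economic Theory \textbf{10} (1975), 187--217.

\bibitem[Sen11]{Sen11}
Arunava Sen, \emph{The Gibbard random dictatorship theorem: A generalization and a new proof}, SERIEs \textbf{2} (2011), 515--527.

\bibitem[Tan03]{Tan03}
Yasuhito Tanaka, \emph{An alternative direct proof of Gibbard's random dictatorship theorem}, Review of Economic Design \textbf{8} (2003), 319--328.

\end{thebibliography}

\appendix
\renewcommand\thesection{Appendix \Alph{section}}

\section{Optimality of the Constant}
\label{app:sharp}

The following example plays no part in the proof of Theorem~\ref{thm:main}. It shows that, for each $m \geq 3$, no smaller constant works for all $n$.

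\begin{proposition}
Let $m \geq 3$, $n \geq 2$, $K = 2+\frac{1}{m-2}$, and $0 \leq \eps \leq 1/K$. There is an anonymous, weakly strategy-proof rule $v$ satisfying $\eps$-super-weak unanimity such that $|v(x,\vec{P}) - v_{dict}(x,\vec{P})| = (1-\frac{1}{n})K\eps$ for some $x$ and $\vec{P}$.
\end{proposition}

\begin{proof}
Fix a candidate $x$, and let $v$ be the following lottery over rules.
\begin{enumerate}
\item With probability $1-K\eps$, use random dictatorship.
\item With probability $\eps$, elect a uniformly random voter's favorite in $\C \setminus \{x\}$.
\item For each $y \neq x$, with probability $\frac{\eps}{m-2}$, elect $x$ if all voters prefer $x$ to $y$, and elect $y$ otherwise. (Such pairwise votes are also the building blocks of the examples in \cite{Far26}.)
\end{enumerate}
The probabilities sum to one. Each component is anonymous, and in each of them honesty is optimal whatever the other voters report. So $v$ is anonymous and weakly strategy-proof.

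If everybody ranks $x$ first, then $x$ loses only in case 2. If everybody ranks some $y \neq x$ first, then $y$ loses only in the $m-2$ pairwise votes that do not involve $y$. Either way, the common favorite wins with probability $1-\eps$.

Finally, let $n-1$ voters rank $x$ first and let the remaining voter rank $x$ last. Then $x$ can win only in case 1, so $v(x,\vec{P}) = (1-K\eps)(1-\frac{1}{n})$, whereas $v_{dict}(x,\vec{P}) = 1-\frac{1}{n}$.
\end{proof}

\end{document}
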